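# Stabilization from a Sliding Average of Unknown Length: Existence Conditions and Sharp Decay Exponents for LTI Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stabilizable and detectable linear plant is observed through the average of its output over a window whose constant length is only known to lie in $[0,H]$. We characterize the plants for which, whatever $H$, one finite-dimensional linear time-invariant controller stabilizes all the windows. When the whole state is averaged, such a controller exists exactly when $H|\omega|<2\pi$ for every imaginary eigenvalue $i\omega$ of the plant. Exponentially unstable modes then impose no bound on $H$, in contrast with a discrete delay. For minimum-phase plants of normal rank $m$, with $\nu\ge1$ unstable poles and no imaginary pole, the best guaranteed decay rate is of exact order $H^{-2\lceil\nu/m\rceil}$ as $H\to\infty$. If moreover $m=1$, the least controller dimension is of exact order $H^{2\nu}$.

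## 1. Introduction

Many sensors return the mean of a signal over a recent interval. Barreau, Seuret and Gouaisbaut (2017) studied exponential stabilization from such a measurement. They obtained sufficient LMI conditions for a known window length $h$, and listed robustness to an unknown $h$ as future work. This paper asks when one controller can handle every $h\in[0,H]$, and what decay rate it can guarantee.

Three lines of work bear on the question. The first concerns an unknown discrete delay. Middleton and Miller (2007) proved that no linear time-invariant (LTI) controller tolerates a delay range longer than $2/p$ when a strictly proper scalar plant has a real pole $p>0$. Qi et al. (2017) and Ringh et al. (2019) obtained lower bounds on the achievable range by analytic interpolation.

The second line leaves the LTI class. Miller and Davison (2005) reach arbitrary delay ranges with periodic controllers, and Zhu et al. (2020) treat unknown distributed input delays by adaptation.

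The third line analyzes a given loop. Atay (2008) and Bernard and Crauste (2015) describe situations where spreading a delay improves stability. Feng et al. (2022) certify ranges of distributed delays by LMIs, and Epperlein and Wirth (2026) compute the stability regions of discrete-time moving-average iterations. These works do not determine what the best LTI controller achieves.

An average over $[t-h,t]$ has mean delay $h/2$, so one might expect a bound on $H$ like that of Middleton and Miller. For a large class of plants there is none. For stabilizable and detectable plants, we prove the following.

1. Let $g$ be the largest geometric multiplicity of an eigenvalue in the open right half-plane, and $\rho$ the least rank of the plant there (Section 2). If $g\le\rho$, a controller exists exactly when $H|\omega|<2\pi$ for every imaginary eigenvalue $i\omega$ (Theorem 2). If $g>\rho$, none exists for large $H$ (Theorem 4).
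2. For minimum-phase plants of normal rank $m$, with $\nu\ge1$ unstable poles and no imaginary pole, the optimal decay rate is of order $H^{-2\lceil\nu/m\rceil}$ for large $H$ (Theorems 3 and 5).
3. If in addition $m=1$, the least controller dimension is of order $H^{2\nu}$ (Theorems 3 and 6).

Several ingredients are classical. The average is a negative imaginary system in the sense of Lanzon and Petersen (2008). The design uses a slow roll-off in the spirit of Bode (1945), realized by geometrically spaced poles as in Oustaloup et al. (2000). The converse uses Bode-type integrals and the analytic scaling idea of Bercovici et al. (1991).

Section 2 states the problem and three lemmas. Section 3 constructs a robustly stable loop, and Section 4 turns it into controllers. Section 5 proves the converse results, and Section 6 gives examples.

**Notations.** $\mathbb C_+$ is the open right half-plane, $\overline{\mathbb C}_+$ is its closure, and $\mathrm{He}(X)=X+X^*$. A rational function is stable if it has no pole in $\overline{\mathbb C}_+$. We write $a\lesssim b$ if $a\le cb$ with $c$ independent of $H$ and of the controller, and $a\asymp b$ if also $b\lesssim a$.

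## 2. Problem Statement

### 2.1 System data

Consider the real system

$$\dot x=Ax+Bu,\qquad y(t)=\frac1h\int_{t-h}^tCx(\tau)\,d\tau,\qquad x(t)\in\mathbb R^n,$$

with $y=Cx$ for $h=0$. The controller, of order $N$, is

$$\dot\xi=A_c\xi+B_cy,\qquad u=-C_c\xi-D_cy,\qquad \xi(t)\in\mathbb R^N.$$

Throughout, $(A,B,C)$ is stabilizable and detectable, as the case $h=0$ requires. Set $P(s)=C(sI-A)^{-1}B$, $K(s)=D_c+C_c(sI-A_c)^{-1}B_c$ and $M(z)=(1-e^{-z})/z$. Define the polynomial

$$\Delta(s,w)=\det\begin{bmatrix}sI-A+wBD_cC&BC_c\\-wB_cC&sI-A_c\end{bmatrix}=\det(sI-A)\det(sI-A_c)\det(I+wPK).\tag{1}$$

The closed loop is a retarded equation with characteristic function $\Delta(s,M(hs))$.

**Definition 1.** For $\alpha\ge0$, a controller is *$(H,\alpha)$-stabilizing* if $\Delta(s,M(hs))\ne0$ for all $\operatorname{Re}s\ge-\alpha$ and $h\in[0,H]$. The supremum of the achievable $\alpha$ is $\alpha^*(H)$. The least order of an $(H,0)$-stabilizing controller is $N^*(H)$.

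The condition means that, for each $h\in[0,H]$, the closed loop decays exponentially at a rate greater than $\alpha$.

Let $m$ be the normal rank of $P$, and $\nu$ the number of eigenvalues of $A$ in $\mathbb C_+$, counted with multiplicity. Let $\omega^*$ be the largest modulus of an imaginary eigenvalue of $A$, or $0$ if there is none. Put

$$\mathcal R(s)=\begin{bmatrix}sI-A&-B\\C&0\end{bmatrix},\qquad g=\max_{s\in\mathbb C_+}\dim\ker(sI-A),\qquad \rho=\min_{s\in\mathbb C_+}\operatorname{rank}\mathcal R(s)-n.$$

The plant is *minimum phase* if $\mathcal R$ has rank $n+m$ throughout $\overline{\mathbb C}_+$.

We use the Smith–McMillan form (Rosenbrock, 1970; Kailath, 1980):

$$P=U\,\mathrm{diag}(\zeta_1/\psi_1,\dots,\zeta_m/\psi_m,0)\,V.$$

Here $U,V$ are unimodular polynomial matrices, $\zeta_i$ and $\psi_i$ are coprime, $\zeta_i\mid\zeta_{i+1}$ and $\psi_{i+1}\mid\psi_i$. By stabilizability and detectability, $\det(sI-A)/\prod\psi_i$ is a Hurwitz polynomial, and on $\overline{\mathbb C}_+$

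$$\dim\ker(sI-A)=\#\{i:\psi_i(s)=0\},\qquad \operatorname{rank}\mathcal R(s)=n+\#\{i:\zeta_i(s)\ne0\}.\tag{2}$$

We write $\psi_i=\psi_i^+\psi_i^-$, where the monic factor $\psi_i^+$ collects the roots in $\mathbb C_+$.

### 2.2 Preliminary Results

The first lemma provides a low-pass filter whose values are almost real.

**Lemma 1.** For integers $r,\ell\ge1$, let

$$\Lambda(s)=\frac1\ell\sum_{j=1}^{\ell}(1+2^{-j}s)^{-r}.$$

Then $\Lambda(0)=1$ and $\Lambda(s)=O(s^{-r})$ at infinity. For $\operatorname{Re}s\ge-1$, the distance from $\Lambda(s)$ to $[0,1]$ is at most $c_r/\ell$, where $c_r$ depends only on $r$.

*Proof.* With $x=2^{-j}s$, we have $|1+x|\ge\max(1/2,|x|)$. The $j$-th term is therefore $1+O(|x|)$ if $|x|\le1$, and $O(1/|x|)$ otherwise. The errors form two geometric series, so the sum is within $c_r$ of an integer in $[0,\ell]$. ∎

The second lemma is due to Rosenbrock (1970). We recall its proof.

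**Lemma 2.** Let $\Psi$ be an $m\times m$ diagonal matrix of real monic polynomials with $\deg\det\Psi=m\kappa$. There are real unimodular $U_1,V_1$ such that $U_1\Psi V_1=s^\kappa I+{}$terms of lower degree.

*Proof.* Suppose the current matrix has column degrees $d_l$, and that its matrix of leading column coefficients is $I$. If $d_i>\kappa>d_j$, add $s$ times row $j$ to row $i$. Column $j$ now has degree $d_j+1$, and no other column degree increases. The leading coefficient of column $j$ is the $i$-th unit vector, and the coefficient of $s^{d_i}$ in column $i$ is a multiple of it. Subtracting a multiple of $s^{d_i-d_j-1}$ times column $j$ thus lowers the degree of column $i$.

The column degrees now sum to at most $\deg\det\Psi$. Hence equality holds and the leading coefficient matrix is invertible. Normalize it to $I$ by a constant left factor and repeat. ∎

The third lemma is an integral inequality for eigenvalues. It is proved in Appendix A.

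**Lemma 3.** Let $Y$ be an $m\times m$ matrix function, bounded and continuous on $\overline{\mathbb C}_+$ and holomorphic in $\mathbb C_+$. Let $a$ be a real monic polynomial of degree $\nu\ge1$, with roots in $\mathbb C_+$, such that $(\det Y)/a$ is holomorphic. Let $\mu(\omega)$ be the least real part of an eigenvalue of $Y(i\omega)$, and let $\kappa=\lceil\nu/m\rceil$.

For every $\delta>0$ there is $q\in\mathbb C^m[z]$ of degree less than $\nu$, divisible by $z^{\kappa-1}$ and with coefficient vector of norm one, such that

$$\int_{\mathbb R}(\mu(\omega)-\delta)\frac{|q(i\omega)|^2}{|a(i\omega)|^2}\,d\omega\le0.$$

## 3. Exponential Stability

This section constructs a loop transfer matrix $k\Lambda(s/\Omega)W(s)^{-1}$ that has prescribed unstable poles and tolerates every window. Let $\Pi(s)$ be the convex hull of $\{M(hs):0\le h\le H\}$.

**Theorem 1.** Fix $r\ge1$ and a real $m\times m$ polynomial matrix $D(s)=s^\kappa I+\cdots$ of degree $\kappa\ge1$, invertible on the imaginary axis. For $H\ge1$, put $\eta=1/H$, $\beta=\eta/(4\kappa+2)$ and

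$$f(s)=(-1)^\kappa\frac{(s+\eta)(s+2)}{(s+\beta)^{2\kappa+1}(s+1)},\qquad W(s)=f(s)D(-s)^\top D(s).$$

There are $k\asymp H^{2\kappa}$, $\ell\asymp H^{2\kappa}$, $\Omega\ge1$ and $\alpha\asymp H^{-2\kappa}$, with $\alpha\le\beta/2$, such that

$$\det\big(W(s)+kw\Lambda(s/\Omega)I\big)\ne0\qquad\text{for }\operatorname{Re}s\ge-\alpha,\ w\in\Pi(s).\tag{3}$$

The implied constants depend only on $D$ and $r$.

*Proof.* We have $W(\infty)=I$, and $\|W\|\lesssim H^{2\kappa}$ on $\operatorname{Re}s\ge-\beta/2$. Choose $k\asymp H^{2\kappa}$ with $\|W\|\le k/4$ there, and let $\ell=\lceil4c_rk\rceil$. Let $\alpha=c/k$ with $c$ a small constant. In particular $\alpha\le\beta/2$, so $\alpha H\le1/12$.

Parts 1 to 3 concern the line $s=-\alpha+i\omega$. By symmetry we take $\omega\ge0$.

*Part 1: $\omega\le\eta$.* Here $|M(hs)-1|\le|hs|e^{\alpha H}/2\le2/3$. Every $w\in\Pi(s)$ therefore has $|w|\ge1/3$, and $W+kwI$ is invertible.

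*Part 2: $\omega\ge\eta$.* We have $f(i\omega)=|f(i\omega)|e^{-i\varphi}$, with $|f(i\omega)|\asymp\omega^{-2\kappa}$ and

$$\varphi=\Big(\arctan\frac\eta\omega-(2\kappa+1)\arctan\frac\beta\omega\Big)+\arctan\frac{\omega}{2+\omega^2}.$$

The bracket lies in $[0,\pi/4]$, because $\arctan t\ge t/2$ on $[0,1]$. Hence $\sin\varphi\gtrsim\omega/(1+\omega)^2$. The eigenvalues of $D(i\omega)^*D(i\omega)$ are $\asymp(1+\omega)^{2\kappa}$. With $x=(1+\omega)/\omega\in[1,2H]$, this gives

$$\mathrm{He}\big(i\omega W(i\omega)\big)=2\omega|f|\sin\varphi\;D^*D\succeq 2c_1x^{2\kappa-2}I$$

for a constant $c_1>0$.

Cauchy's estimate on discs of radius $\omega/2$ gives $\|(sW)'\|\lesssim x^{2\kappa}\le4H^2x^{2\kappa-2}$ between $i\omega$ and $s$. Since $\alpha H^2\lesssim c$, we obtain $\mathrm{He}(sW(s))\succeq c_1I$ when $c$ is small. On the other hand,

$$\operatorname{Re}\big(sM(hs)\big)\ge-(e^{\alpha h}-1)/h\ge-2\alpha .$$

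Thus $\mathrm{He}\big(s(W+kwI)\big)\succeq(c_1-4c)I$ for $w\in\Pi(s)$. For small $c$, the matrix $W+kwI$ is again invertible.

*Part 3: the roll-off.* For $\theta\ge0$ we have $\operatorname{Im}M(i\theta)=-\frac\theta2|M(i\theta)|^2$. Moreover, $\operatorname{Re}M(i\theta)<0$ only if $\theta>\pi$. So $\Pi(i\omega)$ lies in the compact convex set

$$\Pi_0=\{w:\ |w|\le1,\ \operatorname{Im}w\le-(\min(\operatorname{Re}w,0))^2\}.$$

Let $Q$ be the set of points within distance $1/2$ of $[0,k]$. We claim that $1+\lambda w\neq0$ on $Q\times\Pi_0$. Suppose $w=-1/\lambda$. Then $|\lambda|\ge1$, so $\operatorname{Re}\lambda>0$ and $(\operatorname{Re}\lambda)^2\ge\frac34|\lambda|^2$. The condition $w\in\Pi_0$ then gives $\operatorname{Im}\lambda\le-3/4$, a contradiction. By compactness, $|1+\lambda w|$ is bounded away from zero on $Q\times\Pi_0$.

From $M'(z)=(e^{-z}-M(z))/z$ we get $|M(hs)-M(ih\omega)|\le3\alpha/\omega$. By Lemma 1, $k\Lambda(s/\Omega)$ is within $1/4$ of $[0,k]$. Since $W(\infty)=I$, there is $R$, independent of $\Omega\ge1$, with two properties:

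- the eigenvalues of $k\Lambda(s/\Omega)W(s)^{-1}$ lie in $Q$ whenever $|s|\ge R$ and $\operatorname{Re}s\ge-\alpha$;
- the determinant in (3) is nonzero for $s=-\alpha+i\omega$, $\omega\ge R$ and $w\in\Pi(s)$.

*Part 4: conclusion.* As $\Omega\to\infty$, $\Lambda(s/\Omega)\to1$ uniformly on $|s|\le R+1$. For large $\Omega$, Parts 1 to 3 therefore give (3) on the whole line $\operatorname{Re}s=-\alpha$. For $w=1$, the determinant is then nonzero on the whole half-plane: use $\|W\|\le k/4$ if $|s|\le R$, and $-1\notin Q$ otherwise.

Any $w\in\Pi(s_0)$ is the value at $s_0$ of a finite convex combination $\hat w(s)$ of functions $M(hs)$. Deform $1$ into $\hat w$ linearly. The zeros of the determinant in $\operatorname{Re}s\ge-\alpha$ stay bounded, since $W\to I$ and $\Lambda\to0$ at infinity. They cannot cross the boundary line. There are none at the start, hence none at the end. ∎

## 4. Control Design

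The controllers below are minimal realizations of

$$K=V^{-1}\mathrm{diag}(\tilde K,0)\,U^{-1},\tag{4}$$

with $\tilde K$ of size $m\times m$. When $K$ is proper, $\det(sI-A_c)$ is the pole polynomial of $\tilde K$.

### 4.1 Existence of a controller

Call a real, stable, strictly proper rational function $T$ *admissible* if

$$1+T(s)(w-1)\ne0\qquad\text{for all } s\in\overline{\mathbb C}_+,\ w\in\Pi(s).$$

Since $|w|\le1$ and $T(\infty)=0$, the modulus of the left side then has a positive infimum, which we call the margin of $T$. The next lemma takes care of imaginary poles and zeros.

**Lemma 4.** Let $\zeta,\psi$ be coprime real polynomials, with $H|\omega|<2\pi$ for each imaginary root $i\omega$ of $\psi$. Let $T=O(s^{-r})$ be admissible, with $T/\zeta$ and $(1-T)/\psi$ holomorphic in $\mathbb C_+$. Then there is an admissible $\tilde T=O(s^{-r})$ such that $\tilde T/\zeta$ and $(1-\tilde T)/\psi$ are stable.

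*Proof.* Let $i\omega_l$ be the distinct imaginary roots of $\zeta\psi$. Put $t_l=0$ at roots of $\zeta$ and $t_l=1$ at roots of $\psi$. Define

$$O_l=\{t\in\mathbb C:1+t(w-1)\neq0\text{ for all }w\in\Pi(i\omega_l)\}.$$

The map $t\mapsto1-1/t$ sends $O_l$ onto the complement of the compact convex set $\Pi(i\omega_l)$ in the Riemann sphere. So $O_l$ is open and connected. It contains $T(i\omega_l)$ and $0$. If $H|\omega_l|<2\pi$, each $M(ih\omega_l)$ equals $1$ or lies strictly on one fixed side of the real axis. Then $0\notin\Pi(i\omega_l)$, so $1\in O_l$.

We can therefore choose polynomials $\gamma_l$ with $\gamma_l([0,1])\subset O_l$, $\gamma_l(0)=T(i\omega_l)$ and $\gamma_l(1)=t_l$, taking conjugate polynomials at conjugate roots. By Lemma 1, for large $\ell$ the function $\gamma_l\circ\Lambda$ maps $\overline{\mathbb C}_+$ into a compact subset of $O_l$.

Let $b=O(s^{-r})$ be real, rational and stable, nonzero at every $i\omega_l$, with $b/(\zeta\psi)$ holomorphic in $\mathbb C_+$. Set

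$$T_\delta(s)=T(s)+\sum_l\Big[\gamma_l\Big(\Lambda\Big(\frac{s-i\omega_l}{\delta}\Big)\Big)-\gamma_l(0)\Big]\frac{b(s)}{b(i\omega_l)}.$$

On a small fixed neighbourhood of $i\omega_l$, and for small $\delta$, the values of $T_\delta$ are close to that compact subset, while $\Pi(s)$ is close to $\Pi(i\omega_l)$. Outside these neighbourhoods, $T_\delta\to T$ uniformly as $\delta\to0$. Thus, for small $\delta$, $T_\delta$ is admissible with a margin bounded below independently of $\delta$. Also $T_\delta(i\omega_l)\to t_l$.

Hermite interpolation gives a real stable $T_0=O(s^{-r})$ with $T_0/\zeta$ and $(1-T_0)/\psi$ stable. The function

$$\tilde T=T_0+(T_\delta-T_0)\prod_l\Big(\frac{s-i\omega_l}{s-i\omega_l+\delta'}\Big)^{\deg(\zeta\psi)}$$

meets all the interpolation conditions. Each factor has modulus at most one on $\overline{\mathbb C}_+$, and tends to one away from $i\omega_l$ as $\delta'\downarrow0$. Hence

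$$\limsup_{\delta'\downarrow0}\|\tilde T-T_\delta\|_\infty\le2\max_l|T_\delta(i\omega_l)-t_l|.$$

Taking first $\delta$ and then $\delta'$ small makes $\tilde T$ admissible. ∎

**Theorem 2.** Assume $g\le\rho$. An $(H,0)$-stabilizing controller exists if and only if $H\omega^*<2\pi$.

*Proof.* If $H\omega^*\ge2\pi$, take $h=2\pi/\omega^*$. Then $M(ih\omega^*)=0$, and $\Delta(i\omega^*,0)=0$ for every controller.

Suppose $H\omega^*<2\pi$. For $i>g$, $\psi_i$ has no root in $\mathbb C_+$ by (2), and we take $T_i=0$. For $i\le g\le\rho$, $\zeta_i$ has no root in $\mathbb C_+$. We then apply Theorem 1 to the scalar $D=\psi_i^+$, with $\max(H,1)$ in place of $H$, and take

$$T_i=\frac{k\Lambda(s/\Omega)}{W+k\Lambda(s/\Omega)}.$$

By (3), $T_i$ is admissible, and $(1-T_i)/\psi_i$ is holomorphic in $\mathbb C_+$.

In both cases, Lemma 4 gives a function $\tilde T_i$. Write

$$\frac{\psi_i}{\zeta_i}\,\frac{\tilde T_i}{1-\tilde T_i}=\frac{a_i}{b_i}$$

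in lowest terms, and put $\tilde K=\mathrm{diag}(a_i/b_i)$. For large $r$, the controller (4) is proper. Up to a Hurwitz factor,

$$\Delta(s,w)=\prod_i(\psi_ib_i+w\zeta_ia_i)=\prod_i(\psi_ib_i+\zeta_ia_i)\big(1+\tilde T_i(w-1)\big).$$

It remains to show that $\psi_ib_i+\zeta_ia_i$ is Hurwitz. Since $\tilde T_i=\zeta_ia_i/(\psi_ib_i+\zeta_ia_i)$ is stable, a root in $\overline{\mathbb C}_+$ would annihilate both $\zeta_ia_i$ and $\psi_ib_i$. By coprimeness, it would be common to $\zeta_i$ and $b_i$, or to $\psi_i$ and $a_i$. The stability of $\tilde T_i/\zeta_i$ excludes the first case, and that of $(1-\tilde T_i)/\psi_i$ excludes the second. ∎

**Corollary 1.** If $C=I$ and $(A,B)$ is stabilizable, an $(H,0)$-stabilizing controller exists if and only if $H\omega^*<2\pi$.

*Proof.* Here $\mathcal R$ has constant rank $n+\operatorname{rank}B$. The plant is thus minimum phase, and $g\le m=\rho$ by (2). ∎

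So, for averaged state measurements, one controller handles all of $[0,H]$ as soon as each window in it can be handled separately.

### 4.2 Guaranteed decay rate

**Theorem 3.** Assume that the plant is minimum phase, that $A$ has no imaginary eigenvalue, and that $\nu\ge1$. Let $\kappa=\lceil\nu/m\rceil$. For every $H\ge1$ there is an $(H,\alpha)$-stabilizing controller with $\alpha\gtrsim H^{-2\kappa}$ and $N\lesssim H^{2\kappa}$.

*Proof.* Let $E=\mathrm{diag}((s-1)^{m\kappa-\nu},1,\dots,1)$ and $\Psi=\mathrm{diag}(\psi_i^+)E$. Take $D=U_1\Psi V_1$ from Lemma 2 and apply Theorem 1. Put

$$\tilde K=\frac{k\Lambda(s/\Omega)}{f(s)}\,\mathrm{diag}(\psi_i^-/\zeta_i)\,E^{-1}U_1^{-1}D(-s)^{-\top}V_1^{-1}.$$

The controller (4) is a fixed rational matrix times a scalar function of degree $O(\ell)$. It is proper for some $r$ independent of $H$, and its order is $O(H^{2\kappa})$.

Since $\mathrm{diag}(\zeta_i/\psi_i)\tilde K=k\Lambda(s/\Omega)V_1W^{-1}V_1^{-1}$, equation (1) gives

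$$\Delta(s,w)=\frac{\det(sI-A)\det(sI-A_c)}{f(s)^m\det D(s)\det D(-s)}\,\det\big(W+kw\Lambda(s/\Omega)I\big).$$

Reduce $\alpha$ by a constant factor, so that the stable eigenvalues of $A$, the roots of the $\zeta_i$ and the roots of $\det D(-s)$ all lie in $\operatorname{Re}s<-\alpha$. In $\operatorname{Re}s\ge-\alpha$, the only possible pole of $\tilde K$ then comes from $E^{-1}$. It is located at $1$ and has degree at most $m\kappa-\nu$. Hence $\det D(s)$ cancels every zero of the numerator in this half-plane, and the fraction has no zero there. The result follows from (3). ∎

**Remark 1.** A nonincreasing probability density on $[0,H]$ is a mixture of uniform densities on intervals $[0,h]$. Its Laplace transform therefore lies in $\Pi(s)$. The controllers of Theorems 2 and 3 thus work for all such weighted averages at once, with the same decay rate in Theorem 3.

## 5. Limits of LTI Control

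In this section $\nu\ge1$, so that $m\ge1$, and an arbitrary $(H,\alpha)$-stabilizing controller is given.

### 5.1 Estimates for an arbitrary controller

By (1), $\Delta$ has degree at most $m$ in $w$. For $\operatorname{Re}s\ge-\alpha$ we have $\Delta(s,1)\ne0$. Let $w_1(s),\dots,w_m(s)$ be the roots of $\Delta(s,\cdot)$ on the Riemann sphere, a drop in degree being counted as roots at infinity. They can be labelled continuously along any path. Put $G_j=-1/(sw_j)$. The nonzero values of $sG_j$ are eigenvalues of $PK$, so $G_j=O(s^{-2})$ at infinity.

**Lemma 5.** There is an absolute constant $\varepsilon_0>0$ with the following property. If $s=-\sigma+i\omega$, $\omega\ge5\pi/H$ and $0\le\sigma\le\min(\alpha,\varepsilon_0\omega)$, then $G_j(s)$ is finite and

$$\operatorname{Re}G_j(s)\ge\sigma|G_j(s)|^2-\frac{5\pi}{2\omega}.\tag{5}$$

*Proof.* We first find a closed loop in the curve $\theta\mapsto M((i-\varepsilon)\theta)$. For $l=1,2$, let $z_l(w)$ be the local inverse of $M$ with $z_l(0)=2\pi il$. The identity $e^{-z}=1-zw$ gives

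$$E_l(w):=\log\frac{z_l(w)}{2\pi il}=w+\big(\tfrac12+\pi il\big)w^2+O(w^3).$$

For $w=te^{i\varphi}$, we get $t^{-2}\operatorname{Im}(E_2-E_1)=\pi\cos2\varphi+O(t)$. The implicit function theorem yields an arc $\varphi(t)$, with $\varphi(0)=\pi/4$, on which

$$\operatorname{Im}E_1=\operatorname{Im}E_2=t/\sqrt2+O(t^2).$$

Setting this value equal to $\arctan\varepsilon$ gives $z_l=(i-\varepsilon)\theta_l(\varepsilon)$, with $\theta_l$ real and continuous and $\theta_l(0)=2\pi l$. Thus, for $0\le\varepsilon\le\varepsilon_0$,

$$\Gamma_\varepsilon=\{M((i-\varepsilon)\theta):\theta_1(\varepsilon)\le\theta\le\theta_2(\varepsilon)\}$$

is a continuous family of closed curves, with $0<\theta_1<\theta_2\le5\pi$.

On $\Gamma_\varepsilon$ we have $|1-(i-\varepsilon)\theta w|^2=e^{2\varepsilon\theta}\ge1+2\varepsilon\theta$. So $\Gamma_\varepsilon$ avoids the disc

$$\mathcal D_\varepsilon=\{w:\ 5\pi|(i-\varepsilon)w|^2-2\operatorname{Re}((i-\varepsilon)w)<2\varepsilon\}.$$

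The curve $\Gamma_0$ is a polar graph over the angles from $0$ to $-\pi$, and passes through $-2i/(3\pi)$. It therefore encloses the centre $-i/(5\pi)$ of $\mathcal D_0$. By continuity, $\Gamma_\varepsilon$ has nonzero winding number about every point of $\mathcal D_\varepsilon$.

Now move $s$ from $i\infty$ down to $i\omega$, and then horizontally to $-\sigma+i\omega$. Along this path put $\varepsilon=-\operatorname{Re}s/\operatorname{Im}s$. Each point of $\Gamma_\varepsilon$ equals $M(hs)$ for some $h\le H$, so $w_j(s)$ never meets $\Gamma_\varepsilon$. Since $w_j$ starts at infinity, the winding number of $\Gamma_\varepsilon$ about $w_j$ stays zero. Hence $w_j\notin\mathcal D_\varepsilon\cup\Gamma_\varepsilon$. This implies $w_j\neq0$, and substituting $w_j=-1/(sG_j)$ gives (5). ∎

For $h\in[H/2,H]$, write $M_h=M(hs)$ and define

$$Z=\frac1{sM_h}=\frac h2+\frac h2\coth\frac{hs}2,\qquad y_j=\frac1{G_j+Z}=\frac{sM_hw_j}{w_j-M_h}.$$

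We have $\operatorname{Re}Z\ge h/2$ on $\mathbb C_+$, with equality on the imaginary axis away from the poles. Moreover,

$$\prod_j(t-y_j)=(t-sM_h)^m\,\frac{\Delta\big(s,\,tM_h/(t-sM_h)\big)}{\Delta(s,M_h)}.\tag{6}$$

The companion matrix $Y(s)$ of this polynomial in $t$ is therefore holomorphic on $\operatorname{Re}s\ge-\alpha$. It is bounded on $\overline{\mathbb C}_+$, since $G_j\to0$ at infinity. Setting $t=0$ in (6) shows that $\det Y$ vanishes at the eigenvalues of $A$ in $\mathbb C_+$, with at least their multiplicities.

We use the theorem of Vesentini (1968): the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applied to $e^{-Y}$, it shows that $\min_j\operatorname{Re}y_j$ is superharmonic.

**Lemma 6.** Let $\omega_0=20\pi/H$ and $\mathcal O=\{s\in\mathbb C_+:|s|>2\omega_0\}$. There is $h\in[H/2,H]$ such that

$$\Big|1-\frac H4y_j(s)\Big|\le1+c\,\frac{\operatorname{Re}s}{H|s|^2}\qquad\text{on }\overline{\mathcal O},\tag{7}$$

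where $c$ depends only on $m$. In particular, on $\overline{\mathcal O}$,

$$|y_j|\lesssim\frac1H,\qquad \operatorname{Re}y_j\ge-\frac{4c\operatorname{Re}s}{H^2|s|^2}.\tag{8}$$

*Proof.* For $s=i\omega$ with $|\omega|\ge\omega_0$, inequality (5) gives $\operatorname{Re}(G_j+Z)\ge H/8$. This is equivalent to $|1-Hy_j/4|\le1$.

For any $\omega\ne0$, either $y_j(i\omega)=0$ or $|y_j(i\omega)|\le|\operatorname{Re}G_j+h/2|^{-1}$, where $G_j$ does not depend on $h$. The mean of $\log(1+H|y_j|/4)$ over $h\in[H/2,H]$ is therefore bounded by an absolute constant. By Fubini's theorem, some $h$ satisfies

$$\int_{-\omega_0}^{\omega_0}\sum_j\log\big(1+H|y_j(i\omega)|/4\big)\,d\omega\lesssim\omega_0.$$

The function $\log\max_j|1-Hy_j/4|$ is subharmonic and bounded above, so it is at most its Poisson integral. On $\mathcal O$ this integral is $\lesssim\omega_0\operatorname{Re}s/|s|^2\le1/2$. Exponentiating gives (7). ∎

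From now on, $h$ is chosen as in Lemma 6.

### 5.2 Necessity of the rank condition

**Theorem 4.** If $g>\rho$, no $(H,0)$-stabilizing controller exists for sufficiently large $H$.

*Proof.* Let $p,s_0\in\mathbb C_+$ attain $g$ and $\rho$, respectively. At $(s,w)=(p,0)$, the matrix in (1) has nullity at least $g$. So $w^g$ divides $\Delta(p,w)$, and at least $g$ of the $y_j(p)$ vanish.

Up to sign, we also have

$$\Delta(s,w)=\det\begin{bmatrix}sI-A&-B&0&0\\-wC&0&I&0\\0&I&D_c&C_c\\0&0&-B_c&sI-A_c\end{bmatrix}.$$

Expand this determinant linearly in the rows of the second block. The coefficient of $w^l$ is a sum of determinants, each containing $n+l$ rows of $[\mathcal R(s)\ \ 0]$ up to sign. At $s_0$ it vanishes for $l>\rho$. So at least $m-\rho$ of the $w_j(s_0)$ are infinite, and for these $y_j(s_0)=(1-e^{-hs_0})/h$.

Suppose that controllers exist along a sequence $H\to\infty$. By (7) and Montel's theorem, a subsequence of the polynomials $\prod_j(t-1+Hy_j(s)/4)$ converges to a monic polynomial $\chi(s,t)$. Its coefficients are holomorphic in $\mathbb C_+$, and its roots lie in the closed unit disc. At $s=p$, the root $1$ has multiplicity at least $g$.

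For $t>1$, the function $\chi(\cdot,t)$ has no zero. Letting $t\downarrow1$, Hurwitz's theorem gives $\chi(\cdot,1)\equiv0$. Dividing by $t-1$ and repeating shows that $(t-1)^g$ divides $\chi(s,t)$ for every $s$.

At $s_0$, however, at least $m-\rho$ roots differ from $1$, since $|H(1-e^{-hs_0})/h|\ge1/2$ for large $H$. Hence $g+(m-\rho)\le m$, a contradiction. ∎

**Corollary 2.** An $(H,0)$-stabilizing controller exists for every $H$ if and only if $g\le\rho$ and $A$ has no nonzero imaginary eigenvalue.

**Remark 2.** For a scalar plant, $g\le\rho$ means that $P$ does not have both a pole and a zero in $\mathbb C_+$. The same obstruction limits the gain margin (Khargonekar and Tannenbaum, 1985).

### 5.3 Optimal decay rate

The map $z=s-4\omega_0^2/s$ sends $\mathcal O$ conformally onto $\mathbb C_+$. It sends the semicircle $|s|=2\omega_0$ onto the segment $i[-4\omega_0,4\omega_0]$. Let $a$ be the real monic polynomial whose roots are the images of the $\nu$ eigenvalues of $A$ in $\mathbb C_+$. For large $H$ these roots stay in a fixed compact subset of $\mathbb C_+$, so $|a(i\omega)|\asymp(1+|\omega|)^\nu$.

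**Theorem 5.** Let $\nu\ge1$ and $\kappa=\lceil\nu/m\rceil$. For large $H$, every $(H,\alpha)$-stabilizing controller has $\alpha\lesssim H^{-2\kappa}$. Under the assumptions of Theorem 3, therefore,

$$\alpha^*(H)\asymp H^{-2\lceil\nu/m\rceil}\qquad\text{as }H\to\infty.$$

*Proof.* It suffices to treat $0<\alpha\le1/(32H)$. A larger $\alpha$ could be lowered to $1/(32H)$, which violates the bound for large $H$.

*Part 1: a local lower bound.* The set $\mathcal E=\{\omega\in[1,2]:\cos h\omega\le-1/2\}$ has measure at least $1/4$ for large $H$. Fix $\omega\in\mathcal E$. On the disc $|s-i\omega|\le\alpha$, we have $|Z|\le H$ and $|Z(s)-Z(i\omega)|\le H/16$.

At a point of this disc with $\operatorname{Re}s=-\sigma\le0$, Lemma 5 gives, for large $H$,

$$\operatorname{Re}(G_j+Z)\ge\sigma|G_j|^2+\frac H8\ge\sigma\big(|G_j|^2+H^2\big)\ge\frac\sigma2|G_j+Z|^2 .$$

Thus $\operatorname{Re}y_j\ge\sigma/2$ on the left half of the disc. On the right half, (8) gives $\operatorname{Re}y_j\ge-O(\alpha/H^2)$. Averaging the superharmonic function $\min_j\operatorname{Re}y_j$ over the boundary circle yields

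$$\min_j\operatorname{Re}y_j(i\omega)\ge\frac{\alpha}{2\pi}-O\Big(\frac{\alpha}{H^2}\Big)\ge\frac\alpha7\qquad(\omega\in\mathcal E).\tag{9}$$

*Part 2: a global upper bound.* Apply Lemma 3 to $Y$, as a function of $z$, with $\delta=H^{-2\kappa}$. By (8), $\mu\ge0$ outside $[-4\omega_0,4\omega_0]$, and $|\mu|\lesssim1/H$ inside. On this interval, $|q(i\omega)|\lesssim|\omega|^{\kappa-1}$. Hence

$$\int_{|\omega|>4\omega_0}\mu\,\frac{|q|^2}{|a|^2}\,d\omega\lesssim\delta+\frac{\omega_0^{2\kappa-1}}H\lesssim H^{-2\kappa}.$$

In the variable $z$, the set $\mathcal E$ becomes a set of frequencies in $[1,3]$ of measure at least $1/8$. By the Remez inequality, the integral of $|q|^2/|a|^2$ over it is $\gtrsim1$. Together with (9), this gives $\alpha\lesssim H^{-2\kappa}$. ∎

### 5.4 Least controller order

**Theorem 6.** Let $\nu\ge1$ and $m=1$. For large $H$, every $(H,0)$-stabilizing controller has $N\gtrsim H^{2\nu}$. If the assumptions of Theorem 3 also hold, then $N^*(H)\asymp H^{2\nu}$ as $H\to\infty$.

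*Proof.* Drop the index $j$. The function $L=sG$ is real and rational, of degree at most $d=n+N$.

*Part 1: a bound on the total phase lag.* The function $R(\omega)=\operatorname{Im}L(i\omega)=\omega\operatorname{Re}G(i\omega)$ is odd, real and rational, of degree at most $2d$. For $t\ge\log\omega_0$, set $v(t)=\max(0,-R(e^t))$. By (5), $0\le v\le5\pi/2$. Since $v$ has $O(d)$ monotone pieces, its total variation is $O(d)$. We claim that $\int v\,dt\lesssim d$.

If $R\not\equiv0$, write $R(\omega)=c\,\omega^{l}\prod_i(\omega^2-b_i)^{\pm1}$, with $l$ odd, $b_i\neq0$ and $O(d)$ factors. Each function

$$t\mapsto\log\Big|\frac{e^{2t+2}-b_i}{e^{2t}-b_i}\Big|-2\cdot\mathbf 1_{\{e^{2t}>|b_i|\}}$$

has $L^1(\mathbb R)$ norm bounded by an absolute constant. Indeed, after a translation $|b_i|=1$, the singularities are at worst logarithmic, and the tails decay exponentially.

By Markov's inequality, outside a set of measure $O(d)$ the quantity $\log|R(e^{t+1})/R(e^t)|$ is within $1/2$ of an odd integer. Its modulus is then at least $1/2$, so $v(t)\le3|v(t+1)-v(t)|$. The integral of $|v(t+1)-v(t)|$ is at most the total variation of $v$. This proves the claim.

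*Part 2: a comparison function.* Let $J$ be a large integer, and $\tau_l=J\omega_0e^l$ for $l\ge0$. Let $v_l$ be the maximum of $v$ on $[\log\tau_l,\log\tau_{l+1}]$. The sum $\sum v_l$ is at most the integral of $v$ plus its variation, so $\sum v_l\lesssim d$. Define

$$\tilde Z(s)=\frac{h/2}{1+s/(J\omega_0)}+\sum_{|l|\le J}\frac1{s-2\pi il/h}+\sum_{l\ge0}\frac{4v_l}{s+\tau_l}.$$

Compare this with the expansion $Z=h/2+\sum_{l\in\mathbb Z}(s-2\pi il/h)^{-1}$, summed symmetrically. On the semicircle $|s|=2\omega_0$ we get $|\tilde Z-Z|\lesssim H/J$. By (8), we can fix $J$, independently of $H$ and of the controller, so that

$$F=\frac{G+\tilde Z}{G+Z}=1+(\tilde Z-Z)y$$

satisfies $|F-1|\le1/2$ there. By dominated convergence, as $s\to\infty$ in $\overline{\mathbb C}_+$,

$$s(G+\tilde Z)\to k_0:=\tfrac12hJ\omega_0+2J+1+4\textstyle\sum v_l,\qquad k_0\lesssim d.\tag{10}$$

Next, $\operatorname{Re}(G+\tilde Z)>0$ on the imaginary axis for $|\omega|\ge2\omega_0$, away from the poles. For $|\omega|\le J\omega_0$, the first term of $\tilde Z$ has real part at least $H/8$, while $\operatorname{Re}G\ge-H/16$. For $\tau_l\le|\omega|\le\tau_{l+1}$, the term $4v_l/(s+\tau_l)$ has real part at least $v_l/|\omega|\ge-\operatorname{Re}G$, and the first term has positive real part.

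We show that the holomorphic function $F$ has no zero in $\mathcal O$. Consider the boundary of $\{\operatorname{Re}s>\delta,\ 2\omega_0<|s|<R_1\}$, with $R_1$ large and then $\delta$ small.

- On the two vertical sides, $G+Z$ and $G+\tilde Z$ have positive real parts. The terms with imaginary poles have nonnegative real parts, and the remaining terms are continuous up to the axis.
- On the large arc, both functions avoid $(-\infty,0]$, by $\operatorname{Re}Z\ge h/2$ and (10).
- On the small arc, $|F-1|\le1/2$.

On the first two parts, the difference of the principal arguments of $G+\tilde Z$ and $G+Z$ is a continuous argument of $F$. At both ends of the small arc it agrees with the principal argument of $F$. The winding number of $F$ is therefore zero, and $F$ has no zero.

*Part 3: an integral identity.* The function $\tilde y=1/(G+\tilde Z)=y/F$ is holomorphic in $\mathcal O$ and continuous on its closure. As a function of $z$, it is divisible by $a$, and $\tilde y\sim z/k_0$ at infinity. Integrate

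$$\frac{\tilde y\,(-z^2)^{\nu-1}}{a(z)a(-z)}\sim-\frac1{k_0z}$$

around a large right half-disc. Cauchy's theorem gives

$$\int_{\mathbb R}\operatorname{Re}\tilde y\big|_{z=i\omega}\,\frac{\omega^{2\nu-2}}{|a(i\omega)|^2}\,d\omega=-\frac\pi{k_0}.$$

The integrand is nonnegative for $|\omega|>4\omega_0$. On the remaining interval, $|\tilde y|\le2|y|\lesssim1/H$. Hence $1/k_0\lesssim\omega_0^{2\nu-1}/H\lesssim H^{-2\nu}$. By (10), $n+N\gtrsim H^{2\nu}$. ∎

## 6. Examples and Comparisons

**Example 1.** Barreau et al. (2017) consider $C=I$ and

$$A=\begin{bmatrix}0.2&0\\0.2&0.1\end{bmatrix},\qquad B=\begin{bmatrix}-1&0\\-1&-1\end{bmatrix}.$$

Their LMI produces a static gain for each known $h$ up to $2.5189$. With a dynamic controller, Corollary 1 covers any range $[0,H]$ without knowledge of $h$. Here $\nu=m=2$, so $\alpha^*(H)\asymp H^{-2}$.

If only the first input is used, the pair is still controllable and $m=1$. Every range remains achievable, with $\alpha^*(H)\asymp H^{-4}$ and $N^*(H)\asymp H^4$. If the average is replaced by a discrete delay, the bound of Middleton and Miller, applied to the scalar loop $KP$, forces $H\le10$.

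**Example 2.** A minimal realization of $P_1(s)=(s-2)/(s^2-1)$ has $g=1$ and $\rho=0$. By Theorem 4, its achievable range is bounded. For $\mathrm{diag}(P_1,1/(s+1))$, with both outputs averaged over the same window, we have $g=\rho=1$. Adding a decoupled stable channel thus makes every range achievable.

## 7. Conclusion

We have characterized the stabilizable and detectable plants for which LTI control tolerates an arbitrarily large range of averaging windows. For unstable minimum-phase plants without imaginary poles, we have found the exact exponent of the optimal decay rate, and that of the least controller order when $m=1$.

The controllers serve to establish these limits. Their poles span a frequency ratio exponential in $H^{2\lceil\nu/m\rceil}$, so they are not practical designs for large $H$. Two questions are left open: the value of the largest range when $g>\rho$, and the exponent of the least order when $m\ge2$.

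## Appendix A. Proof of Lemma 3

The matrices $E(\omega)=Y(i\omega)-(\mu(\omega)-\delta)I$ lie in a compact set of matrices whose eigenvalues have real part at least $\delta$. The solution $X(\omega)$ of $XE+E^*X=I$ is therefore continuous, bounded and uniformly positive definite.

By matrix spectral factorization (Wiener and Masani, 1957), any such function equals $S^*S$ almost everywhere on the axis, with $S$ and $S^{-1}$ bounded and holomorphic in $\mathbb C_+$. The function $\tilde Y=SYS^{-1}$ is then bounded and holomorphic, $\det\tilde Y=\det Y$, and almost everywhere

$$\mathrm{He}\big(\tilde Y(i\omega)\big)\succeq2(\mu(\omega)-\delta)I.\tag{11}$$

Let $\mathcal H$ be the Hardy space $H^2$ of $\mathbb C^m$-valued functions on $\mathbb C_+$, and let $b(z)=a(z)/a(-z)$. The orthogonal complement of $b\mathcal H$ consists of the functions $q(z)/a(-z)$ with $\deg q<\nu$.

At a root $p$ of $a$ of multiplicity $\nu_p$, the local Smith exponents $k_i(p)$ of $\tilde Y$ sum to at least $\nu_p$. Consequently, the subspace $\tilde Y\mathcal H+b\mathcal H$ has codimension

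$$\sum_p\sum_i\min\big(k_i(p),\nu_p\big)\ge\nu.$$

So the functions $q(z)/a(-z)$, $\deg q<\nu$, that are orthogonal to $\tilde Y\mathcal H$ form a space of dimension at least $\nu$. Divisibility of $q$ by $z^{\kappa-1}$ imposes $m(\kappa-1)<\nu$ linear conditions. A nonzero $\phi=q(z)/a(-z)$ in this space therefore satisfies them, and we normalize $q$.

Since $\langle\tilde Y\phi,\phi\rangle=0$, taking real parts and using (11) proves the lemma. ∎

## References

Atay, F.M. (2008). Delayed feedback control near Hopf bifurcation. arXiv:0812.4687.

Barreau, M., Seuret, A., and Gouaisbaut, F. (2017). Wirtinger-based exponential stability for time-delay systems. arXiv preprint, August 2017.

Bercovici, H., Foias, C., and Tannenbaum, A. (1991). A spectral commutant lifting theorem. *Trans. Amer. Math. Soc.*, 325, 741–763.

Bernard, S. and Crauste, F. (2015). Optimal linear stability condition for scalar differential equations with distributed delay. *Discrete Contin. Dyn. Syst. B*, 20. arXiv:1405.7333.

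Bode, H.W. (1945). *Network Analysis and Feedback Amplifier Design*. Van Nostrand.

Epperlein, J. and Wirth, F. (2026). Moving-average iteration of linear maps. arXiv:2609.21442.

Feng, Q., Seuret, A., and Nguang, S.K. (2022). Stability analysis and stabilization of continuous-time linear systems with distributed delays. arXiv:2204.08353.

Kailath, T. (1980). *Linear Systems*. Prentice-Hall.

Khargonekar, P.P. and Tannenbaum, A. (1985). Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Trans. Automat. Control*, 30, 1005–1013.

Lanzon, A. and Petersen, I.R. (2008). Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. *IEEE Trans. Automat. Control*, 53, 1042–1046.

Middleton, R.H. and Miller, D.E. (2007). On the achievable delay margin using LTI control for unstable plants. *IEEE Trans. Automat. Control*, 52, 1194–1207.

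Miller, D.E. and Davison, D.E. (2005). Stabilization in the presence of an uncertain arbitrarily large delay. *IEEE Trans. Automat. Control*, 50, 1074–1089.

Oustaloup, A., Levron, F., Mathieu, B., and Nanot, F.M. (2000). Frequency-band complex noninteger differentiator: characterization and synthesis. *IEEE Trans. Circuits Syst. I*, 47, 25–39.

Qi, T., Zhu, J., and Chen, J. (2017). Fundamental limits on uncertain delays: when is a delay system stabilizable by LTI controllers? *IEEE Trans. Automat. Control*, 62, 1314–1328.

Ringh, A., Karlsson, J., and Lindquist, A. (2019). An analytic interpolation approach to stability margins with emphasis on time delay. arXiv:1912.08734.

Rosenbrock, H.H. (1970). *State-Space and Multivariable Theory*. Nelson.

Vesentini, E. (1968). On the subharmonicity of the spectral radius. *Boll. Un. Mat. Ital.* (4), 1, 427–429.

Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. *Acta Math.*, 98, 111–150.

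Zhu, Y., Krstic, M., and Su, H. (2020). Delay-adaptive control for linear systems with distributed input delays. *Automatica*, 116, 108902.
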